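# A Classification of Theorems of the Alternative: Sign Systems, and Stable Systems with Finitely Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which sets $P,Q\subset R^n$ it is true, for every matrix $D$, that exactly one of the systems $Dy\in P$ and $D^Tv=0,\ v\in Q$ is solvable. No convexity is assumed. For sets defined by arbitrary conditions on the signs of the coordinates we give the complete list. Up to symmetries and trivial coordinates, it consists of two infinite families and six exceptional theorems with $n=3$. We also determine the theorems, with or without sign structure, that are stable under perturbation of $D$ and in which $Q$ has finitely many components. Among these, if $n\ge4$ and $Q$ has interior, only the conic Gordan theorem with finitely many added conditions $q^TDy\neq0$ occurs. For $n=3$ there are others.

**AMS Subject Classification:** 90C05, 15A39, 52A30

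**Key Words:** Theorems of the alternative; Sign vectors; Stability; Projective convexity

## 1. Introduction

A theorem of the alternative certifies that one system is unsolvable by producing a solution of another. The prototype is Gordan's theorem [3], according to which the following are equivalent for every real matrix $D$ with $n$ rows:

(i) $Dy\in P$ has a solution $y$.

(ii) $D^Tv=0,\ v\in Q$ has no solution $v$.

Here $P=\{x>0\}$ and $Q=\{0\ne v\ge0\}$. Mangasarian [7] gave a general definition of such theorems and singled out the stable ones, whose alternatives survive small changes in the data. He then extended Gordan's theorem to a stable theorem admitting nonzero unrestricted variables. His definitions invite a converse question. What are *all* the theorems of the alternative, and what are all the stable ones? We make this precise by retaining (i) and (ii) and letting $P$ and $Q$ vary.

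Many valid pairs are known. The classical ones are collected in [6, Chapter 2] and can be derived from Tucker's complementarity theorem [11]. Schichl and Neumaier [9] generalize the theorems of Motzkin and Tucker, and Ball [1] combines sixty special cases in one statement. Gordan's theorem also holds for convex cones [2]. These results show that certain pairs work, and we know of none that determines all the pairs that do. Closest in spirit is Klee's study of maximal separation theorems for convex sets [4].

For nonconvex sets, the closest work concerns linear convexity, which requires each *point* outside a set to lie on a hyperplane missing the set. See Toda [10] for the duality theory and [12] for the associated shadow problem. An alternative requires the same of subspaces of every dimension. We shall see that this is far more restrictive once $n\geq4$.

Since $y$ and $v$ can be rescaled, nothing is lost by the following convention.

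**Definition 1.** A *system* is a subset of $R^n\setminus\{0\}$ closed under multiplication by nonzero scalars. It is a *sign system* if membership depends only on the signs of the coordinates. A pair of systems $(P,Q)$ is an *alternative* if (i) and (ii) are equivalent for every $D$. In other words, for every subspace $L\subset R^n$, exactly one of $L\cap P$ and $L^\perp\cap Q$ is nonempty.

**Definition 2.** An alternative is *stable* if, whenever (i) and (ii) hold for $D$, they hold for all matrices sufficiently close to $D$.

Definition 2 is the perturbation requirement of [7]. We omit the further requirement made there that more than two equivalent conditions be listed. Our main findings are these.

- (a) Apart from trivial coordinates, a sign alternative either comes from a monotone Boolean function, or belongs to one family with nonzero unrestricted variables, or is one of six exceptions (Theorem 1, Section 2).
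- (b) In a stable alternative, if $Q$ has finitely many components in projective space, then any two components that are not points are coplanar. This leads to a characterization of all such alternatives (Theorem 2, Section 3).
- (c) Each stable alternative yields a theorem with nonzero unrestricted variables of the kind given in [7] (Theorem 3, Section 4).

As to notation, $N=\{1,\dots,n\}$, the unit vectors are $e_k$, and $x_B$ is the restriction of $x$ to $B\subset N$. The support of $x$ is $\operatorname{supp}x$, and it is *full* if it equals $N$. We write $\pm S=S\cup(-S)$ and
$$S^\#=\{x\mid x^Tv\ne0\text{ for all }v\in S\}.$$
Taking $L$ of dimension $0,n,1$ and $n-1$ shows that in every alternative $P$ and $Q$ are nonempty and
$$P=Q^\#,\qquad Q=P^\#.\tag{1}$$
For $n\le3$ these conditions are also sufficient.

## 2. The alternatives between sign systems

If $P$ is a sign system then so is $P^\#$. Hence this section determines all sign systems that admit any alternative.

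Call a coordinate *idle* if it vanishes on all of $P$ or on all of $Q$. If $Q=Q'\times\{0\}$, then (1) forces $P=P'\times R$. Projecting $L$ shows that such a pair is an alternative exactly when $(P',Q')$ is. Idle coordinates thus represent equations and their free multipliers, and can be added or removed at will. The *symmetries* of the problem are permuting coordinates, reversing the sign of a coordinate in both systems, and interchanging $P$ and $Q$.

**Type I.** Let $\mathcal F$ be a nonempty family of nonempty subsets of $N$, closed under taking supersets. Let $\mathcal F^*$ consist of the sets that meet every member of $\mathcal F$. Put
$$P=\pm\{x\ge0\mid\operatorname{supp}x\in\mathcal F\},\qquad Q=\pm\{v\ge0\mid\operatorname{supp}v\in\mathcal F^*\}.$$

**Type II.** Partition $N$ into nonempty sets $B$ and $J$. Let $Z\subset B$, with $Z=\emptyset$ if $|B|=1$. Let $(P_B,Q_B)$ be the pair of type I in $R^B$ given by $\mathcal F=\{B\}\cup\{B\setminus\{k\}\mid k\in Z\}$. Put
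$$P=\{x\mid x_B\in P_B,\ x_j\ne0\text{ for all }j\in J\},\qquad Q=(Q_B\times\{0\})\cup\{\lambda e_j\mid\lambda\neq0,\ j\in J\}.\tag{2}$$

**Exceptional pairs.** Here $n=3$. The symbols $k$, $kl$ and $123$ stand for the vectors that have that support and whose nonzero entries have one sign. The symbol $\overline{kl}$ stands for the vectors with support $\{k,l\}$ and entries of opposite signs.

| | $P$ | $Q$ |
|---|---|---|
| E1 | $13,\ \overline{13},\ 23,\ \overline{23}$ | $3,\ 12,\ \overline{12}$ |
| E2 | $3,\ 12,\ \overline{12},\ 13,\ 23,\ 123$ | $13,\ 23$ |
| E3 | $12,\ \overline{12},\ 13,\ 123$ | $1,\ 13,\ 23$ |
| E4 | $12,\ \overline{12},\ 123$ | $1,\ 2,\ 13,\ 23$ |
| E5 | $12,\ 23,\ \overline{13}$ | $12,\ 23,\ \overline{13}$ |
| E6 | $3,\ 12,\ \overline{12},\ 23$ | $13,\ \overline{13},\ 23$ |

**Theorem 1** (Classification of sign alternatives). *Let $P$ and $Q$ be sign systems in $R^n$ with no idle coordinate. The following are equivalent:*

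*(i) $(P,Q)$ is an alternative.*

*(ii) Up to symmetries, $(P,Q)$ is of type I, of type II, or one of E1–E6.*

We need two observations and four lemmas. First, in a sign alternative,
$$\text{for }x\in P,\ v\in Q,\text{ the products }x_kv_k\text{ are not all zero and do not take both signs.}\tag{3}$$
Otherwise positive rescaling of the entries would give $x^Tv=0$.

Second, suppose that some vector of $Q$ is supported in $A\subset N$. Then
$$\big(\{x_A\mid x\in P\},\ \{v_A\mid v\in Q,\ \operatorname{supp}v\subset A\}\big)$$
is an alternative in $R^A$, as the subspaces $L\times R^{N\setminus A}$ show. We call it the *restriction* to $A$.

In Lemmas 1–4, $(P,Q)$ is a sign alternative with no idle coordinate. A *base* of $Q$ is a support of maximum cardinality among the vectors of $Q$. It is *positive* if it is the support of a nonnegative vector of $Q$, which can be arranged by reversing signs. If $B$ is a positive base then, by (3), every $x\in P$ can be scaled so that $0\ne x_B\ge0$. We say that $Q$ *splits* at a base $B\neq N$ if each of its vectors is either supported in $B$ or a multiple of a unit vector.

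**Lemma 1.** *Let $B$ be a positive base of $Q$ and let $J=N\setminus B$. For each $\sigma\in\{\pm1\}^J$ there is $x\in P$ with $0\neq x_B\ge0$ and $\operatorname{sign}x_J=\sigma$. Consequently a vector of $Q$ has at most one nonzero entry outside any base.*

*Proof.* Choose a $J\times B$ matrix $T$ whose row $j$ has entries of sign $\sigma_j$ and all of whose square submatrices are nonsingular. Let $L=\{x\mid x_J=Tx_B\}$, so that $L^\perp=\{(-T^Tu,u)\}$. If $u$ has $k\ge1$ nonzero entries, then $T^Tu$ has at most $k-1$ zero entries. Thus every nonzero vector of $L^\perp$ has support larger than $B$, and $L^\perp$ misses $Q$.

Hence $L$ contains some $x\in P$. Scaled so that $0\neq x_B\ge0$, it has the required signs. A vector of $Q$ with two nonzero entries in $J$ would violate (3) for a suitable $\sigma$. □

**Lemma 2.** *If both $P$ and $Q$ contain vectors of full support, then the pair is of type I. If $Q$ splits at a base, then the pair is of type II or is E1. Both statements hold up to permutations and sign reversals.*

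*Proof.* In the first case we may assume that $Q$ contains a positive vector. By (3), $P\subset\pm R^n_+$. So $P$ contains a positive vector, and $Q\subset\pm R^n_+$. Now (1) gives type I.

Suppose that $Q$ splits at a positive base $B$. Let $J=N\setminus B$, and let $(P_B,Q_B)$ be the restriction to $B$. Since no coordinate is idle, (1) shows that $P$ and $Q$ are given by the formulas (2). Also $P_B\subset\pm R_+^B$. We claim that
$$\text{no two-dimensional subspace }K\subset R^B\text{ meets }P_B\text{ in exactly }r\text{ lines, where }1\le r\le|J|.\tag{4}$$
Otherwise choose nonzero linear functionals $f_j$ on $K$, for $j\in J$, whose kernels cover these lines. The subspace $L=\{(x,(f_j(x))_{j\in J})\mid x\in K\}$ misses $P$. Its orthogonal complement misses $Q_B\times\{0\}$ because $K$ meets $P_B$, and contains no $e_j$ because $f_j\neq0$. This contradiction proves (4).

If $x\in P_B$ had two zero entries $k,l$, then $K=\operatorname{span}(x,e_k-e_l)$ would violate (4). So every vector of $P_B$ has at most one zero. If $P_B$ contains a positive vector, the first part of the lemma, applied to $(P_B,Q_B)$, gives type II.

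Otherwise each $x\in P_B$ has exactly one zero, say at $k$. If $|B|\ge3$, then $\operatorname{span}(x,e_k)$ violates (4). Hence $|B|=2$, and $P_B$ consists of both axes because no coordinate is idle. Now (4) with $K=R^B$ gives $|J|=1$, which is E1. □

**Lemma 3.** *Let $B=N\setminus\{n\}$ be a positive base of $Q$, and let*
$$U=\{k\in B\mid v_kv_n<0\text{ for some }v\in Q\}.$$
*Then $U\ne B$. Suppose that $N$ is listed in an order beginning with $a\in B$ and ending with $b\in B$, and that $U$ is contained in neither $\{a\}$ nor $\{b\}$. Then some vector of $Q$ changes sign at least twice in this order, zeros being ignored.*

*Proof.* By (3), a nonnegative $x\in P$ with $x_n>0$ vanishes on $U$. Lemma 1 provides such an $x$ with $x_B\neq0$, so $U\ne B$.

Let $t_k$ be the position of $k$ in the list, and let $L=\{(\alpha+\beta t_k)_{k\in N}\mid\alpha,\beta\in R\}$. Suppose that $x\in L\cap P$, scaled so that $x_B\ge0$. Then $x$ is nonnegative at both ends of the list. It is therefore positive everywhere, except possibly at one end. So $x_n>0$ and $x$ does not vanish on $U$, which is impossible.

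Thus $L^\perp$ contains some $v\in Q$. If $v$ changed sign at most once, some vector of $L$ would agree with it in sign throughout $\operatorname{supp}v$, contradicting orthogonality. □

**Lemma 4.** *If $n\ge4$, then $Q$ splits at every base $B\ne N$.*

*Proof.* Take a counterexample with $n\geq4$ as small as possible. By Lemma 1, some vector of $Q$ has exactly one nonzero entry outside $B$ and at least one in $B$. In particular $|B|\ge2$.

*Step 1: $|B|\ne2$.* Suppose that $|B|=2$. After reversing signs we have $e_a+e_c,\ e_b+e_c\in Q$ for distinct $a,b,c$. Let $d$ be a fourth coordinate and take $v\in Q$ with $v_d\neq0$. Lemma 1, applied to the bases $\{a,c\}$ and $\{b,c\}$, gives $\operatorname{supp}v\subset\{c,d\}$. For $s=\pm1$ let
$$L=\{x\mid x_a+x_b+x_c=0,\ x_c+sx_d=0\}.$$
A vector $x\in L\cap P$ would have $x_ax_c\ge0$ and $x_bx_c\ge0$. This forces $x_c=x_d=0$ and so $x^Tv=0$. Therefore $L$ misses $P$, and $L^\perp$ meets $Q$. The only vectors of $L^\perp$ with at most two nonzero entries are the multiples of $e_c+se_d$. Hence $e_c\pm e_d\in Q$.

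Permuting the roles of $a,b,d$ gives $e_c\pm e_k\in Q$ for each $k\in\{a,b,d\}$. For these $k$ and all $x\in P$, exactly one of $x_c,x_k$ is therefore nonzero. Since $c$ is not idle, it follows that $e_a\notin Q$. But now $\{x\mid x_a=0,\ x_b+x_c+x_d=0\}$ misses $P$, and its orthogonal complement misses $Q$.

*Step 2: $|B|=n-1$.* Let $j\notin B$ belong to the support of a vector of $Q$ that is also nonzero on $B$. The restriction to $B\cup\{j\}$ has no idle coordinate and does not split at its base $B$. By Step 1 it has at least four coordinates, so minimality gives $N=B\cup\{j\}$.

We may now assume that $B=N\setminus\{n\}$ is a positive base. Reversing coordinate $n$ preserves this. The set $U$ of Lemma 3 always refers to the current sign of that coordinate.

*Step 3: no $x\in P$ has $x_B>0$.* Otherwise each $v\in Q$ can be scaled so that $v_B\ge0$. Since $Q$ does not split, we can choose the sign of coordinate $n$ so that $U\ne\emptyset$. If $v_n\ge0$, then $v$ has no sign change. If $v_n<0$, then $v$ is supported in $U\cup\{n\}$.

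When $|U|\ge2$, list $B\setminus U$, then $n$, then $U$. When $|U|=1$, use any list with both ends in $B\setminus U$. In either case no vector of $Q$ changes sign twice, contrary to Lemma 3.

*Step 4: the remaining case.* By Step 3, $P$ has no vector of full support. Nor does $P$ split at any base, since Lemma 2 would then give $Q$ a vector of full support. Thus $(Q,P)$ is also a minimal counterexample. By Step 2, $P$ has a base $N\setminus\{i\}$, and $i\ne n$ by Step 3. After reversing coordinate $n$ if necessary, both this base and $B$ are positive.

Put $C=N\setminus\{i,n\}$, so that $|C|\ge2$. The situation is now symmetric in $(Q,n)$ and $(P,i)$. Consider the following statements.

- $(\alpha)$ Some $v\in Q$ has $v_n\ne0$ and $v_C\ne0$.
- $(\beta)$ The product $v_iv_n$ does not take both signs on $Q$.
- $(\alpha')$ Some $x\in P$ has $x_i\ne0$ and $x_C\ne0$.
- $(\beta')$ The product $x_ix_n$ does not take both signs on $P$.

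We show that $(\alpha)$ and $(\beta)$ cannot both hold. Suppose they do, and reverse coordinate $n$ for the moment. Every $v\in Q$ can then be scaled so that $v_C\ge0$ and $v_n\le0$, and $U$ meets $C$ by $(\alpha)$.

If $i\notin U$, then $v_n<0$ implies $v_i\le0$. List $i$, then $n$, then $C$, ending with an element $b$ such that $U\neq\{b\}$.

If $i\in U$, then $|U|\ge2$. By $(\beta)$, $v_n<0$ implies that $v_B$ is nonnegative and supported in $U$. List $B\setminus U$, then $n$, then $U\setminus\{i\}$, then $i$.

In both lists a vector with $v_n<0$ changes sign at most once. So does a vector with $v_n=0$, because $i$ is at an end. This contradicts Lemma 3. By symmetry, $(\alpha')$ and $(\beta')$ cannot both hold either.

Suppose that $(\beta)$ fails. Then (3) gives $x_ix_n=0$ on $P$. So $(\beta')$ holds, and $(\alpha')$ holds because $P$ does not split, which is impossible. Hence $(\beta)$ holds, and likewise $(\beta')$. Therefore $(\alpha)$ and $(\alpha')$ both fail.

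As neither system splits, there are $x^0\in P$ and $v^0\in Q$, both with support $\{i,n\}$. Fix $k\in C$, and put
$$h=\sum_{l\in C}e_l,\qquad L=\operatorname{span}(h,\ x^0+e_k).$$
The multiples of $h$ are orthogonal to $v^0$. Every other $x\in L$ has $x_i\ne0$ and $x_C\ne0$. So $L$ misses $P$, and there is $v\in L^\perp\cap Q$. The entries of $v_C$ do not take both signs, and they sum to zero, so $v_C=0$. Then $v^Tx^0=0$, contradicting (1). □

*Proof of Theorem 1.*

(ii) ⇒ (i): In types I and II we have $x^Tv\ne0$ for all $x\in P$ and $v\in Q$. So $L\cap P$ and $L^\perp\cap Q$ cannot both be nonempty.

Tucker's theorem [11] states that for every subspace $L$ there are nonnegative vectors $x\in L$ and $v\in L^\perp$ with $x+v>0$. If $\operatorname{supp}x\notin\mathcal F$, then $\operatorname{supp}x$ contains no member of $\mathcal F$, and so $\operatorname{supp}v\in\mathcal F^*$. This settles type I.

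For type II, suppose that $L^\perp$ misses $Q$. Type I, applied to the projection of $L$ on $R^B$, gives $x\in L$ with $0\le x_B\in P_B$. No coordinate in $J$ vanishes identically on $L$, so some $z\in L$ has $z_j\neq0$ for all $j\in J$. Replacing $z$ by $-z$ if necessary, we have $z_k\ge0$ at the zero entry $k$ of $x_B$, if there is one. Then $x+\epsilon z\in P$ for small $\epsilon>0$.

For E1–E6 it suffices to verify (1), which is read off from the table by the sign rule in (3).

(i) ⇒ (ii): By Lemma 2 and symmetry, we may assume that $Q$ has a base $B\neq N$ at which it does not split. Then $|B|\geq 2$, and Lemma 4 gives $n=3$. So $Q$ has at least two different supports of size two.

Suppose first that $P$ has a vector of full support. We may assume that $P$ contains $123$ and that $Q$ contains $13$ and $23$. Since $Q$ does not contain $123$, by (1) some vector of $P$ has entries of both signs. By (3) it belongs to $\overline{12}$. Hence $Q$ consists of $13$, $23$ and possibly some of $1$, $2$. By (1), the pair is E2, E3 or E4.

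Suppose next that neither system has a vector of full support. By (1), neither lies in the union of an orthant and its negative. So each of them contains either $kl$ and $\overline{kl}$ for some $k,l$, or, after sign reversals, all of $12,23,\overline{13}$. If one system contains these last three, then by (3) the other is contained in their union. It must then equal that union, and we obtain E5.

Otherwise we may assume that $P$ contains $12,\overline{12}$ and, by (3), that $Q$ contains $13,\overline{13}$. The remaining members of $P$ are among $1,3,23,\overline{23}$, and those of $Q$ are among $1,2,23,\overline{23}$. Since coordinates $2$ and $3$ are not idle, (3) excludes $1$ from both systems. Also $P$ cannot contain $3$ while $Q$ contains $2$, so by symmetry we may assume that $Q$ omits $2$. Then $Q$ consists of $13,\overline{13}$ and one or both of $23,\overline{23}$. Up to symmetries this is E6 or E1. □

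**Remark 1.** The theorems of Gordan, Stiemke, Farkas, Motzkin, Tucker and Slater are of type I, with idle coordinates for their equations. The validity of type I is essentially Tucker's theorem. For $Z=\emptyset$, the validity of type II reflects the known fact that conditions "$\neq$" can be tested one at a time [5]. The substance of Theorem 1 is the completeness of the list.

**Remark 2.** The six exceptional pairs are inequivalent, as one sees by counting the symbols of each support size on the two sides.

## 3. The stable alternatives

We now drop the sign structure and view a system as a subset of real projective space of dimension $n-1$. Dimensions, components, lines and planes in this section are projective. A *flat* is a projective subspace, possibly empty, and it is *free* if it misses $Q$. A set is *convex* if it lies in an affine chart and is convex there. A component is *nontrivial* if it is not a point.

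Applying Definition 1 to the flat determined by $L^\perp$ shows that, for nonempty $Q$, the pair $(Q^\#,Q)$ is an alternative if and only if
$$\text{every free flat lies in a free hyperplane.}\tag{5}$$
An alternative is stable exactly when $P$ is open, as matrices with one column show. By (1) this is equivalent to compactness of $Q$. Indeed, missing a compact set and meeting an open set are both open conditions on a hyperplane.

**Theorem 2** (Classification of stable alternatives with finitely many components). *Let $Q$ be a nonempty compact subset of projective space with finitely many components. The following are equivalent:*

*(i) $(Q^\#,Q)$ is an alternative, necessarily stable.*

*(ii) Every component of $Q$ is convex, and the nontrivial components satisfy one of the following conditions.*

- *(a) There is at most one of them.*
- *(b) They are segments whose lines have a common point $c$, and $c$ is not in the relative interior of any of these segments.*
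- *(c) They lie in a common plane $\Pi$, and each point of $\Pi\setminus Q$ lies on a free line in $\Pi$.*

The first assertion of the next lemma is standard for linearly convex sets; compare [10, Proposition 3.1]. The second is the main step.

**Lemma 5.** *Let $Q$ be compact, have finitely many components, and satisfy (5). Then its components are convex, and any two nontrivial components span a flat of dimension at most two.*

*Proof.* Send a free hyperplane to infinity. Every hyperplane through a point of the convex hull of a connected set meets that set. By (5), the convex hull of a component therefore lies in $Q$, so the component is convex.

Suppose that two nontrivial components span a flat of dimension at least three. Then two generic points from each span a three-dimensional flat. Intersecting $Q$ with this flat preserves the hypotheses. So we may assume that $Q$ lies in an affine chart $R^3$ and has two nontrivial components that are not coplanar. Let $G$ be the union of the components of dimension at least two.

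*A projection.* Let $K_1,K_2$ be any two components that are not coplanar. Take $k_1\in K_1$ and $k_2\in K_2$, and let $\ell$ be the line through them. The segment $[k_1,k_2]$ contains a point outside $Q$, which we take as the origin. By (5), some linear functional $g$ has no zero on $Q$. It has opposite signs on $K_1$ and $K_2$. Define
$$\pi(y)=y/g(y),\qquad p=\pi(k_1)=\pi(k_2),\qquad T=\pi(K_1\cup K_2),\qquad W=\operatorname{conv}T.$$
The set $T$ is connected and not collinear, so $W$ is a two-dimensional convex subset of the plane $g=1$.

We have $W\subset\pi(Q)$. Indeed, if $y\in W\setminus\pi(Q)$, then the line through $0$ and $y$ is free, and so it lies in a free plane. That plane contains $y$ and misses the connected set $T$, which is impossible.

Now $\pi(Q\setminus G)$ is a finite union of segments and points, and $\pi(G)$ is closed. Hence $W\subset\pi(G)$, and in particular $G\ne\emptyset$.

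Suppose in addition that $H$ is a plane with $H\cap G\subset\ell\subset H$. Then $W\cap H=\{p\}$. Since $W$ is two-dimensional and convex,
$$W\text{ lies on one side of }H,\text{ and }p\text{ is an extreme point of }W.\tag{6}$$
We contradict (6) by a suitable choice of $k_1$, $k_2$ and $H$.

*Case 1: $G$ is neither planar nor a single component.* Put two components of $G$ in the same class if they are coplanar. Each three-dimensional component forms a class by itself. Let $\Omega$ be the set of unit vectors that expose a face of $\operatorname{conv}G$ of dimension at most one. A convex body in $R^3$ has only countably many two-dimensional faces, so $\Omega$ is connected and dense in the sphere.

For each class, with union $G'$, consider the set
$$\{u\in\Omega\mid\max_{y\in G'}u^Ty=\max_{y\in G}u^Ty\}.$$
These finitely many sets are closed in $\Omega$ and cover it. None equals $\Omega$, since $G\subset\operatorname{conv}G'$ would make $G$ planar or a single component. Hence two of them intersect.

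We obtain a supporting plane $H$ of $G$ that touches two noncoplanar components $K_1,K_2\subset G$, at points $k_1,k_2$, and satisfies $H\cap G\subset\ell$. Neither component lies in $H$, because each has dimension at least two. They lie on the same side of $H$, and $g$ has opposite signs on them. So $\pi(K_1)$ and $\pi(K_2)$ contain points strictly on opposite sides of $H$, contrary to (6).

*Case 2: $G$ spans a plane $\Pi$, or is a single three-dimensional component.* Then some component $K_2$ is a segment, and in the planar case it can be chosen not to lie in $\Pi$. Take $k_2$ in its relative interior, and outside $\Pi$ in the planar case.

The cone with apex $k_2$ generated by $\operatorname{conv}G$ is closed, pointed and three-dimensional. Its compact base is the closed convex hull of its exposed points [8, Section 18], so the cone has at least three exposed rays. Choose a supporting plane $H$ that meets the cone in a single ray, not contained in the line of $K_2$. This ray contains a face of $\operatorname{conv}G$, and hence a point $k_1$ of a component $K_1\subset G$.

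The components $K_1,K_2$ are not coplanar, and $H\cap G\subset\ell$. But $\pi(K_2)$ is a nondegenerate segment in $W$ with $p$ in its relative interior, contrary to (6). □

*Proof of Theorem 2.*

(i) ⇒ (ii): The components are convex by Lemma 5. Assume that at least two are nontrivial. If the nontrivial components lie on one line, then (b) holds with $c$ an endpoint. If they span a plane, then (5) gives (c).

Otherwise, by Lemma 5, they are segments whose lines meet pairwise without all lying in one plane. Such lines have a common point $c$. Suppose that $c$ is in the relative interior of a segment $K$, and let $K'$ be a segment on a different line. In the plane of $K$ and $K'$, choose points outside $Q$ converging to a relative interior point of $K'$. By (5), these points lie on free lines in that plane. A subsequence of these lines converges, and the limit cannot cross $K$ or $K'$ transversally at a relative interior point. It is therefore the line of $K'$. But that line crosses $K$ at $c$. This contradiction proves (b).

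(ii) ⇒ (i): Let $M$ be a free flat. It suffices to find a hyperplane through $M$ that misses the nontrivial components. Such hyperplanes form an open subset of the hyperplanes through $M$, and a generic one also misses the finitely many remaining points. We may assume that there is a nontrivial component.

In case (a), the component is represented by a compact convex subset of $R^n$ disjoint from the subspace representing $M$. Strict separation gives the hyperplane.

In case (b), let $L$ be the space of linear functionals vanishing on $M$, and let $M'$ be the span of $M$ and $c$. Choose $x\in L$ vanishing at $c$, and generic enough that it vanishes on the whole line of a segment only if that line lies in $M'$. If $c\in M$, then no such line lies in $M'=M$. The hyperplane of $x$ then meets each line only at $c\notin Q$, as required.

If $c\notin M$, choose $z\in L$ not vanishing at $c$, and consider the hyperplane of $x+\epsilon z$ for small $\epsilon\ne0$. It meets $M'$ exactly in $M$, so it misses the segments lying in $M'$. It meets the line of every other segment in a single point close to $c$, on a side of $c$ determined by the sign of $\epsilon$. At most one segment contains $c$, and it does so as an endpoint. Choose the sign of $\epsilon$ so as to avoid that segment.

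In case (c), the set $\Pi\setminus Q$ is nonempty, since $\Pi$ is connected and not convex. The flat $M\cap\Pi$ is empty, a free point or a free line, so it lies in a free line $\ell\subset\Pi$. The span of $M$ and $\ell$ meets $\Pi$ exactly in $\ell$. It therefore extends to a hyperplane that meets $\Pi$ exactly in $\ell$. □

**Remark 3.** The finiteness hypothesis holds whenever $Q$ is semialgebraic. We do not know whether Lemma 5 remains true without it.

## 4. Some applications of the classification

The two theorems show in what sense the Gordan theorem is the only stable one.

**Corollary 1** (Characterizations of the Gordan theorem). *Let $(P,Q)$ be a stable alternative in $R^n$.*

*(a) If $P$ is a sign system then, after sign reversals,*
$$P=\pm\{x\mid x_B>0,\ x_j\ne0\text{ for all }j\in J\}$$
*for some disjoint $B,J\subset N$ with $B\neq\emptyset$.*

*(b) If $n\ge4$, and $Q$ has nonempty interior and finitely many components, then*
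$$P=\pm\{x\in\operatorname{int}K^*\mid q_1^Tx\ne0,\dots,q_r^Tx\ne0\}$$
*for some vectors $q_1,\dots,q_r$, where $r\ge0$ and $K^*$ is the dual of a closed pointed convex cone $K$.*

*Proof.* (a) Since $P$ is open, the idle coordinates are those that vanish on $Q$. Remove them. Then no $x\in P$ has a zero entry, since perturbing that entry in both directions would violate (3). In Theorem 1 this leaves only type I with $\mathcal F=\{N\}$ and type II with $Z=\emptyset$.

(b) Some component has projective dimension $n-1\ge3$, so case (a) of Theorem 2 holds. Now apply (1). □

Part (b) fails for $n=3$. For any $m\ge1$ let
$$Q=\bigcup_{r=1}^m\{v\ne0\mid |v_1|+5|v_2-rv_3|\le|v_3|\},$$
$$P=Q^\#=\{x\mid |rx_2+x_3|>\max(|x_1|,|x_2|/5)\text{ for }r=1,\dots,m\}.$$
In the chart $v=(s,t,1)$, the set $Q$ consists of the $m$ disjoint rhombi $|s|+5|t-r|\le1$. We check condition (c) of Theorem 2.

The line at infinity is free. A point with $|s|>1$ lies on a free vertical line, and a point with $|t-r|>1/5$ for all $r$ lies on a free horizontal line. Any other point outside $Q$ has $|s|\le1$ and $|t-r|\le1/5$ for some $r$. Some line of slope $\pm1/5$ through it misses the $r$th rhombus. Over $|s|\le1$ this line stays within $3/5$ of height $r$, so it misses the other rhombi too. Thus $(P,Q)$ is a stable alternative in which $Q$ has $m$ components with interior.

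We end by returning to nonzero unrestricted variables.

**Theorem 3** (Stable alternatives with nonzero unrestricted variables). *Let $(P,Q)$ be a stable alternative in $R^n$, and let $E\in R^{r\times k}$ and $D\in R^{n\times k}$. The following are equivalent:*

*(i) The rows of $E$ are linearly independent, and $Ey=0,\ Dy\in P$ has a solution.*

*(ii) $E^Tu+D^Tv=0,\ v\in Q\cup\{0\},\ (u,v)\ne0$ has no solution.*

*(iii) Conditions (i) and (ii) hold for all pairs of matrices sufficiently close to $(E,D)$.*

*Proof.* (i) ⇔ (ii): The system in (ii) has a solution with $v=0$ exactly when the rows of $E$ are dependent. For solutions with $v\in Q$, apply Definition 1 to $L=D(\ker E)$, whose orthogonal complement is $\{v\mid D^Tv\in\operatorname{range}E^T\}$.

(ii) ⇒ (iii): If (ii) failed along a sequence of data converging to $(E,D)$, the normalized solutions would have an accumulation point. Since $Q\cup\{0\}$ is closed, that point would contradict (ii).

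(iii) ⇒ (i): Immediate. □

For the Gordan pair, after homogenization, the equivalence of (i) and (ii) is that of conditions (iii) and (i′) in [7, Theorem 1]. Conversely, when $E$ is absent, Theorem 3 reduces to Definitions 1 and 2. Hence, among systems $Q$ with finitely many components, Theorem 2 describes exactly those that can replace the orthant in this part of Mangasarian's theorem.
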